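# Two Clients per Round Are Enough: Privacy Amplification with History-Based Downloads

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-REC shortens downloads by sending each client only the updates it has missed. Such a download discloses when the client last took part, whereas the privacy accounting relies on secret participation. We ask whether privacy amplification survives this disclosure. With one client per round it fails after logarithmically many passes over the $N$ clients. With two or more, and local Rényi privacy below a constant, we prove that it survives almost in full: $k$ passes cost $\varepsilon=\sqrt{k+1}\,N^{-1/2+\xi}$, for any fixed $\xi>0$ and inverse-polynomial $\delta$. This holds for worst-case data and adaptive training, and is optimal up to the factor $N^{\xi}$. For DP-REC at any fixed clipping level, a constant number of download-only contacts per upload gives the same guarantee.

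## 1 Introduction

Private federated learning (FL) gains much of its privacy from anonymity. If nobody knows which of $N$ clients sent a given noisy update, $k$ passes over the population cost about $\sqrt{k/N}$ in privacy, rather than $\sqrt k$. Communication efficiency pulls in the other direction. A returning client already holds an old model, so the cheapest download depends on its past participation.

The two concerns meet in DP-REC (Triastcyn et al., 2021). Each upload is a seed and a short index, and the server brings a client up to date by forwarding the uploads made since its last visit. Its authors note that their central guarantee applies provided the sample stays secret. However, a client must say where its history should start, even over a perfectly anonymous channel. Every message then points back to the round containing its sender's previous message. An observer can follow these pointers and use the contents of the messages to choose between the candidates.

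We ask whether this observer eventually defeats amplification. First, we prove that it does not, up to an arbitrarily small power of $N$, when rounds have at least two clients and each message is sufficiently private. The required local privacy does not depend on $N$ or on the length of training. Second, we show that neither condition can be dropped. Third, we meet both conditions for DP-REC by letting clients download more often than they upload. The results are asymptotic, and our constants are not practical.

## 2 Amplification with history-based downloads

### 2.1 What the observer sees

Training has $T$ rounds of $B$ slots. As in DP-REC, the slots are filled by sampling the $N$ clients uniformly with replacement. The expected number of contacts per client is $k=TB/N$. For every slot, the observer sees:

- the **request**: the round of the same client's most recent earlier slot, or $0$ if there is none;
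- the **message** sent in that slot.

Identities are hidden. The law of a message may depend on the sender's data and on everything observed so far. Clients use fresh randomness and keep no other secret state. Two datasets are neighbors if they differ in the data of one client.

Call the protocol **$(\lambda,\kappa)$-weak** if, in every slot and after every history, any two possible message laws $q,q'$ satisfy
$$\int (dq/dq')^{\lambda}\,dq'\le 1+\kappa .$$
This is local Rényi differential privacy of order $\lambda$ (Mironov, 2017).

### 2.2 Privacy analysis

**Theorem 1.** *For every $\xi\in(0,1/2)$ and $A\ge1$ there are $\lambda\ge2$, $\kappa>0$ and $N_0$ with the following property. If $N\ge N_0$, $B\ge2$ and $k+1\le N^{1-2\xi}$, then the observer's entire view of any $(\lambda,\kappa)$-weak protocol is $(\varepsilon,\delta)$-differentially private with*
$$\varepsilon=\sqrt{k+1}\;N^{-1/2+\xi},\qquad \delta=N^{-A}.$$

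*Proof.* See Appendices A.1–A.5. ∎

**Theorem 2.** *Fix $B\ge1$, $\zeta>0$ and laws $q_0,q_1$ with $\log B<\mathrm{KL}(q_1\|q_0)<\infty$. Suppose that client 1 sends from $q_0$ under one dataset and from $q_1$ under the other, while everyone else sends from $q_0$. If*
$$k\ge\frac{(1+\zeta)\log N}{\mathrm{KL}(q_1\|q_0)-\log B},$$
*then the total variation distance between the two views tends to $1$ as $N\to\infty$.*

*Proof.* See Appendix A.6. ∎

For $B=1$, Theorem 2 applies however weak the messages are. Adding a second client per round therefore extends the life of the guarantee from $O(\log N)$ passes to $N^{1-2\xi}$ passes.

**Optimality** Take any fixed, distinct, mutually absolutely continuous $q_0,q_1$ in the setting of Theorem 2, and discard the requests. The $kN$ messages are i.i.d. from either $q_0$ or $q_0+(q_1-q_0)/N$. Counting the messages in a suitable set gives advantage $\Omega(\sqrt{k/N})$ for $1\le k\le N$. So even perfectly secret sampling can improve Theorem 1 by at most a factor $O(N^\xi)$.

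**A client's own entry** Algorithm 5 of Triastcyn et al. omits the client's own last message from its download. An observer who sees which entry is missing learns the exact previous slot. The proof of Theorem 2 then applies with $B$ replaced by $1$. An anonymous implementation should therefore send this entry too, and we assume that it does.

### 2.3 Application to DP-REC

Let $\bar c$ be the clipping threshold divided by the standard deviation of the prior. We treat the seeded codebook as truly Gaussian and count it as part of the message.

**Lemma 3.** *DP-REC is $(\lambda,e^{4\lambda^2\bar c^2}-1)$-weak for every $\lambda\ge2$, in every dimension, at every bitrate and for every division into tensors.*

*Proof.* See Appendix A.7. ∎

**Corollary 4.** *Let $\lambda,\kappa$ be as in Theorem 1. Suppose that each sampled client downloads its history and then uploads with probability*
$$\gamma\le\min\{1,\ \kappa/(e^{4\lambda^2\bar c^2}-1)\}.$$
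*Then Theorem 1 applies to DP-REC, even if the observer sees which slots contain uploads.*

*Proof.* Sending a visible blank with probability $1-\gamma$ changes a moment $1+\kappa'$ into $1+\gamma\kappa'$. ∎

For small $\bar c$ we may take $\gamma=1$. In general, the cost is $1/\gamma$ contacts per upload, independently of $N$, $T$ and the model size. The uploads need no additional noise, and each client still fetches each history entry at most once.

### 2.4 Outline of the proof

We compare the protocol to a shuffle of $N$ cards. At each step, two publicly known positions are read noisily and then secretly swapped with probability $1/2$. The readings never stop, so the posterior on arrangements need not approach the uniform distribution.

We show instead that relabeling the clients by a product of $\ell$ transpositions changes the posterior by at most $e^{O(\ell)}$, in a moment sense. The bound is proved for all $\ell$ together, since the estimate at each length uses the neighboring lengths. A second induction averages over the location of the client whose data changes, and shows that the influence of its data decays. Finally, we replace the remaining influence by one slightly biased bit per block of steps and compose these bits.

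## 3 Related work

Amplification by anonymity goes back to Erlingsson et al. (2019) and Cheu et al. (2019). The blanket and clone arguments of Balle et al. (2019) and Feldman et al. (2021) sharpen it, and Balle et al. (2020) adapt it to self-selected participation in FL. These analyses assume that messages carry no pointers. The blanket and clone arguments can afford to identify the senders of a constant fraction of the messages. Informally, that step is too costly here, because two identified messages a few visits apart typically determine the chain between them.

The closest privacy results weaken anonymity in other ways. Feldman et al. (2026) study observable batch sizes. Gordon et al. (2022), Ghazi et al. (2023) and Balle et al. (2023) study imperfect shufflers. Mixing through publicly known random pairs appears in the work of Rackoff and Simon (1993) on traffic analysis. Waiting for such a process to mix takes $\Omega(\log N)$ contacts per upload when $B$ is fixed, whereas Corollary 4 needs a constant number. We know of no earlier worst-case amplification bound in our model that lasts for polynomially many passes. The privacy of individual compressed messages is treated by Shah et al. (2022) and Liu et al. (2024).

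Detecting one hidden trail in i.i.d. noise was studied by Arias-Castro et al. (2008) and Berger and Peres (2013). Their threshold on trees compares relative entropy with the logarithm of the branching number, and Theorem 2 adapts their union bound. Theorem 1 concerns a harder situation, in which all $N$ clients leave different trails that constrain each other.

Several ingredients of the proof have known sources. Routing one transposition through three others is the comparison method of Diaconis and Saloff-Coste (1993). The system of inequalities between adjacent levels resembles the entropy hierarchies of Lacker (2023). The reduction to biased bits follows the idea of Kairouz et al. (2015).

## 4 Conclusion

History-based downloads are compatible with nearly optimal amplification once two clients share each round and the messages are weak enough. Three questions remain. We do not know whether the factor $N^\xi$ can be removed. Our threshold $\kappa$ does not improve with $B$, although the attack in Theorem 2 weakens as $B$ grows. Finally, $\kappa$ is far too small to certify the configurations reported for DP-REC, which would require a numerical version of the argument.

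## References

- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
- B. Balle, J. Bell, A. Gascón. Amplification by shuffling without shuffling. arXiv:2305.10867, 2023.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, A. Thakurta. Privacy amplification via random check-ins. *NeurIPS*, 2020.
- N. Berger, Y. Peres. Detecting the trail of a random walker in a random scenery. *Electron. J. Probab.*, 2013.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.
- P. Diaconis, L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 1993.
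- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. *SODA*, 2019.
- V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. *FOCS*, 2021.
- V. Feldman, A. McMillan, K. Talwar. Counting on dummies. arXiv:2610.42139, 2026.
- B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson, S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.
- S. D. Gordon, J. Katz, M. Liang, J. Xu. Spreading the privacy blanket. *ACNS*, 2022.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 2023.
- Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
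- C. Rackoff, D. Simon. Cryptographic defense against traffic analysis. *STOC*, 1993.
- A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022.
- A. Triastcyn, M. Reisser, C. Louizos. DP-REC: Private & communication-efficient federated learning. arXiv:2111.05454, 2021.

# Appendix

## A Proofs

Fix $\lambda\ge2$. The constants $C,C_1,c$ depend only on $\lambda$, and $C$ may change from line to line. We write $\operatorname{avg}_i$ for the average over $i\in[N]$.

### A.1 Reduction to hidden swaps

Assign $N$ tokens to the clients by a hidden uniform bijection $x$, so that client $x(a)$ holds token $a$. Since $B\ge2$, each round can be split into *steps* of two or three slots. A step proceeds as follows:

1. Publish a tuple $\mathbf a$ of independent uniform tokens, one per slot.
2. The holders $x(\mathbf a)$ send their messages.
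3. With probability $1/2$, secretly exchange the holders of $a_1$ and $a_2$.

The senders are i.i.d. uniform. At all times, the last round in which token $a$ was drawn is the last round in which $x(a)$ spoke, because exchanges involve only tokens drawn in the current round. The tokens therefore determine the requests. It suffices to prove privacy of the *token view*, which consists of the tokens and the messages.

Let $P,P'$ be two such processes that differ only in the message laws of client 1. Given the past view and $\mathbf a$, let $Q_{\mathbf p}$ and $Q'_{\mathbf p}$ be the joint densities of a step's messages when the senders are $\mathbf p$. They agree unless $1\in\mathbf p$.

Define $\rho$ by $\rho^\lambda=(1+\kappa)^3-1$, and assume $\rho\le1$. Since $|v-1|^\lambda\le v^\lambda-1-\lambda(v-1)$ for $v\ge0$, any two of these densities satisfy
$$\|\widetilde Q/Q-1\|_{L^\lambda(Q)}\le\rho. \tag{1}$$

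We study a *cycle* of $2J$ steps, in which $P$ and $P'$ differ only during the first $J$. It starts from a random record of the past, with the same law in both processes. Given the record, $x$ has the same positive distribution $\nu$ in both.

Let $z_j(y)$ and $z'_j(y)$ be the joint densities of the record, the view of $j$ steps, and the event that the current assignment is $y$. Put
$$h=z'-z,\qquad Z=z+z'.$$
By (1), we may restrict to views where $z(y)>0$ for all $y$.

For a function $H$ of the record, the view and $y$, and a permutation $\pi$ of the clients, write $(H\circ\pi)(y)=H(\pi y)$. Let $|\pi|$ be the least number of transpositions with product $\pi$. Let $\tau_i=(1\;i)$, with $\tau_1=\mathrm{id}$. Define
$$e(H,z)=\frac{|H|^\lambda}{z^{\lambda-1}},\qquad [H]=\int\sum_y e\big(H(y),z(y)\big),\qquad KH=\operatorname{avg}_i H\circ\tau_i ,$$
where the integral is over records and views. With $r=H/z$ and a transposition $t$, define
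$$D_t(H)=\int\sum_y\min\{z(y),z(ty)\}\,|r(y)-r(ty)|^\lambda ,$$
and put $D_{\mathrm{id}}=0$.

The function $e$ is convex and homogeneous of degree one, hence subadditive. Moreover,
$$e(H_1,z_1)+e(H_2,z_2)-e(H_1+H_2,z_1+z_2)\ge2^{1-\lambda}\min\{z_1,z_2\}\,|r_1-r_2|^\lambda . \tag{2}$$
To see this, split off the excess of the larger weight by subadditivity, and apply Clarkson's inequality to the two equal weights.

### A.2 Two local inequalities

**Lemma 5.** *Let $0<\eta\le1$. For distinct clients $p,p',i$, put $s=(p\;p')$, $t=(p\;i)$ and $t'=(p'\;i)$. Then*
$$[H]\le(1+2^\lambda)[H\circ s]+\eta\big([H\circ t]+[H\circ(tt')]\big)+\frac{6^\lambda}{\eta}\big(2D_t(H)+D_{t'}(H)\big).$$

*Proof.* Use subscripts $0,1,2,3$ for the values at $y$, $ty$, $t'ty$ and $tt'ty=sy$. Let $e_0=e(H_0,z_0)$.

If $z_3\le z_0$, then $e_0\le e(H_0,z_3)$. If $z_l\le\eta z_0$ for some $l\in\{1,2\}$, then $e_0\le\eta\,e(H_0,z_l)$.

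Otherwise $z_3>z_0$, and all four weights are at least $\eta z_0$. If $|r_3|\ge|r_0|/2$, then $|H_3|\ge|H_0|/2$, so $e_0\le2^\lambda e(H_3,z_0)$. If not, some $l\in\{1,2,3\}$ has $|r_l-r_{l-1}|\ge|r_0|/6$, and
$$e_0\le \frac{6^\lambda}{\eta}\min\{z_l,z_{l-1}\}\,|r_l-r_{l-1}|^\lambda .$$
Add the bounds from all cases, sum over $y$ and integrate. ∎

**Lemma 6.** *Let $0<\eta\le1$ and $\Gamma=(2(1+2/\eta)^2)^\lambda$. Then*
$$[H]\le\eta\operatorname{avg}_i[H\circ\tau_i]+\Gamma\,[KH]+\Gamma\operatorname{avg}_iD_{\tau_i}(H).$$

*Proof.* Fix $y$ with $H(y)\ne0$, and rescale so that $H(y)=z(y)=1$. Let $H_i,z_i$ be the values at $\tau_iy$. Put
$$m_i=\min\{1,z_i\},\qquad d_i=m_i|1-H_i/z_i|^\lambda,\qquad \Lambda=2/\eta .$$
It suffices to prove
$$1\le\tfrac\eta2\operatorname{avg}_i\big(|H_i|^\lambda+z_i^{1-\lambda}\big)+\Gamma\,|\operatorname{avg}_iH_i|^\lambda+\Gamma\operatorname{avg}_id_i .$$

We may assume that the first average is at most $\Lambda$. Then $\operatorname{avg}_i1/m_i\le1+\Lambda$, so $\operatorname{avg}_im_i\ge1/(1+\Lambda)$. We also have
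$$m_i-H_i\le(1+|H_i|)\,d_i^{1/\lambda}.$$
Indeed, if $z_i\le1$, then $|z_i-H_i|\le d_i^{1/\lambda}$. If $z_i>1$ and $H_i\le0$, then $d_i\ge1$. If $z_i>1$ and $H_i>0$, then $1-H_i\le1-H_i/z_i$.

Averaging and applying Hölder's inequality gives
$$\frac1{1+\Lambda}\le|\operatorname{avg}_iH_i|+(1+\Lambda)(\operatorname{avg}_id_i)^{1/\lambda},$$
which implies the claim. ∎

### A.3 One step

Let $F$ be one of $z,z',h$, and write
$$u_j(n,\pi)=[(K^nF_j)\circ\pi].$$
We take $n=0$ unless $F=h$.

**Lemma 7.** *Let $H=(K^nF_j)\circ\pi$ and $S=\operatorname{supp}\pi\cup\{1\}$. Then*
$$u_{j+1}(n,\pi)\le u_j(n,\pi)+\frac{C\rho|S|}{N}\big(u_j(n,\pi)+b\big)-\frac{2^{-\lambda}}{N^2}\sum_{p\in S}\sum_{i}D_{(p\;i)}(H). \tag{3}$$
*Here $b=0$ for $F\in\{z,z'\}$. For $F=h$,*
$$b=\begin{cases}\mathbf 1_{\{j<J\}}\,[z'_j\circ\pi], & n=0,\\[2pt] \displaystyle\max_i u_j(n-1,\tau_i\pi)+(n^2/N)^{\lambda/2}\max_{|\sigma|\le|\pi|+n}[Z_j\circ\sigma], & n\ge1.\end{cases}$$

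*Proof.* Fix the past and $\mathbf a$, and put $\mathbf p=y(\mathbf a)$. For fixed $y$, averaging over $\mathbf a$ makes $\mathbf p$ uniform. Call $(y,\mathbf a)$ *active* if $\mathbf p$ meets $S$. This has probability at most $3|S|/N$. In the inactive case, $\pi\mathbf p=\mathbf p$ and $1\notin\mathbf p$.

**The messages.** After the messages and before the exchange,
$$\tilde z(y)=z(y)Q_{\mathbf p},\qquad \tilde F(x)=F(x)Q_{x(\mathbf a)}+I(x).$$
Here $I=0$ for $F=z$, and $I(x)=z'(x)\big(Q'_{x(\mathbf a)}-Q_{x(\mathbf a)}\big)$ otherwise.

Let $\sigma=\tau_{i_n}\cdots\tau_{i_1}\pi$ with independent uniform $i_l$, so that $H(y)=\mathbb E_\sigma F(\sigma y)$. Then $\tilde H(y)=H(y)Q_{\mathbf p}+\Delta(y)$, where
$$\Delta(y)=\mathbb E_\sigma\big[(Q_{\sigma\mathbf p}-Q_{\mathbf p})F(\sigma y)+I(\sigma y)\big]$$
integrates to zero over the messages. Put $X(y)=\|\Delta(y)/Q_{\mathbf p}\|_{L^\lambda(Q_{\mathbf p})}$.

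For $n=0$, (1) gives
$$X\le\rho\,\mathbf 1_{\rm active}\big(|H(y)|+2z'(\pi y)\big), \tag{4}$$
and the second term is absent if $F=z$ or $j\ge J$.

For $n\ge1$, define an event $\mathcal E$ as follows.

- If $1\notin\pi\mathbf p$, it is the event that some $i_l$ lies in $\pi\mathbf p$.
- If $1\in\pi\mathbf p$, it is the event that $i_1\in\pi\mathbf p$, or that some $i_l$ with $l\ge2$ lies in $\tau_{i_1}\pi\mathbf p$.

In both cases $\Pr_\sigma(\mathcal E)\le3n/N$. Outside $\mathcal E$, the tuple $\sigma\mathbf p$ avoids $1$ and equals $\pi\mathbf p$ or $\tau_{i_1}\pi\mathbf p$, respectively. With $H^{(i)}=(K^{n-1}h)\circ(\tau_i\pi)$, it follows that
$$X\le\rho\,\mathbf 1_{\rm active}\big(|H(y)|+\operatorname{avg}_i|H^{(i)}(y)|\big)+4\rho R,\qquad R=\mathbb E_\sigma[Z(\sigma y)\mathbf 1_{\mathcal E}]. \tag{5}$$

By Cauchy–Schwarz, $R^2\le(3n/N)\,\mathbb E_\sigma[Z(\sigma y)^2\mathbf 1_{\mathcal E}]$. For fixed $i_1,\dots,i_n$, the probability that $\mathbf p$ is inactive and $\mathcal E$ holds is at most $3n/N$. Hence, with $\omega=3nN^{-1/2}(\mathbb E_\sigma Z(\sigma y)^\lambda)^{1/\lambda}$,
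$$R\le\omega,\qquad \mathbb E_{\mathbf p}\big[R^2\mathbf 1_{\rm inactive}\big]\le\omega^2/N. \tag{6}$$

**The exchange.** Let $y^*=y\circ(a_1\;a_2)=(p_1\;p_2)\,y$. Exchanging tokens commutes with relabeling clients. The contribution of $y$ to $u_{j+1}$ is therefore half of
$$\mathcal I=\int e\big(\tilde H(y)+\tilde H(y^*),\ \tilde z(y)+\tilde z(y^*)\big),$$
where the integral is over the new messages. The pairs $(y,\mathbf a)$ and $(y^*,\mathbf a)$ are both active or both inactive.

*Inactive pairs.* Separate $y$ from $y^*$ by subadditivity. Taylor's formula and $\int\Delta=0$ give
$$\int e(\tilde H,\tilde z)\le z^{1-\lambda}\big(|H|^\lambda+C|H|^{\lambda-2}X^2+CX^\lambda\big).$$
For $n=0$ we have $X=0$. For $n\ge1$, (5), (6) and Young's inequality bound the excess over $e(H,z)$, averaged over $\mathbf a$, by
$$(C\rho/N)\,z^{1-\lambda}\big(|H|^\lambda+\omega^\lambda\big).$$

*Active pairs.* Write $\tilde z(y)+\tilde z(y^*)=(z(y)+z(y^*))\bar Q$. For $v\in\{y,y^*\}$, decompose
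$$\tilde H(v)=H(v)\bar Q+H(v)\big(Q_{v(\mathbf a)}-\bar Q\big)+\Delta(v).$$
Apply Minkowski's inequality. In the last two terms, bound the denominator below by $\tilde z(v)$. This gives
$$\mathcal I^{1/\lambda}\le e\big(H(y)+H(y^*),\,z(y)+z(y^*)\big)^{1/\lambda}+\sum_{v=y,y^*}\frac{\rho|H(v)|+X(v)}{z(v)^{1-1/\lambda}} .$$
Using $(v_1+\rho v_2)^\lambda\le(1+\rho)^{\lambda-1}(v_1^\lambda+\rho v_2^\lambda)$ and (2), we obtain
$$\mathcal I\le\sum_{v=y,y^*}\frac{(1+C\rho)|H(v)|^\lambda+C\rho\,(X(v)/\rho)^\lambda}{z(v)^{\lambda-1}}-2^{1-\lambda}\min\{z(y),z(y^*)\}\,|r(y)-r(y^*)|^\lambda .$$

Insert (4), or (5) with $R\le\omega$. Average over $\mathbf a$, keeping the negative term only when $p_1\in S$. Summing over $y$ and integrating over the past gives (3). ∎

### A.4 One cycle

Set $M=2^{\lambda+3}$ and $\eta=1/(8M^2)$. Take $\Gamma$ from Lemma 6, and set $\theta=1/(4\Gamma)$ and $M_0=4\cdot3^\lambda$.

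**Lemma 8.** *There are $\rho,c>0$, depending only on $\lambda$, such that the following holds for large $N$ and $J=\lceil2\lambda c^{-1}N\log N\rceil$. If*
$$[z_0\circ\pi]\le M_0M^{|\pi|}\quad\text{for all }\pi, \tag{7}$$
*then $[z_{2J}\circ\pi]\le2M^{|\pi|}$ for all $\pi$, and $[h_{2J}]\le N^{1-\lambda/2}$.*

*Proof.* **A comparison rule.** Suppose that $u_j(n,\sigma)\le vM^{|\sigma|}$ for all $\sigma$. Fix $\pi$, and put $u=u_j(n,\pi)$ and $U=vM^{|\pi|}$. Call $(n,\pi)$ *contracting* if $\pi\ne\mathrm{id}$, or if $\pi=\mathrm{id}$ and $u_j(n+1,\mathrm{id})\le\theta v$.

If $\pi\ne\mathrm{id}$, apply Lemma 5 with $p\in\operatorname{supp}\pi$ and $p'=\pi^{-1}(p)$. These clients lie in one cycle of $\pi$, so $|\pi s|=|\pi|-1$. Since $(1+2^\lambda)/M+\eta(M+M^2)\le1/2$,
$$u-U/2\le(6^\lambda/\eta)\big(2D_{(p\;i)}+D_{(p'\;i)}\big).$$
We sum this over $p\in\operatorname{supp}\pi$ and $i\notin\{p,p'\}$. In the contracting case with $\pi=\mathrm{id}$, Lemma 6 gives $u-U/2\le\Gamma\operatorname{avg}_iD_{\tau_i}$ instead.

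In both cases, the subtracted term in (3) is at least $(c|S|/N)(u-U/2)$, for a constant $c\in(0,1]$.

Suppose also that $b\le CU/\sqrt\rho$. Then the added term in (3) is at most $C_1\sqrt\rho\,|S|U/N$. Choose $\rho$ so that $C_1\sqrt\rho\le c/4$ and $\sqrt\rho\le\theta$. Since $u\le U$ and $c|S|\le N$, we conclude that
$$u_{j+1}(n,\pi)\le\begin{cases}\mu U & \text{if $(n,\pi)$ is contracting},\\ GU&\text{otherwise},\end{cases}\qquad \mu=1-\frac c{4N},\quad G=1+\frac{C_1\sqrt\rho}N. \tag{8}$$
The second case uses $|S|=1$.

**The two densities.** For $F\in\{z,z'\}$ we have $b=0$. Also $[z_j]=1$ for all $j$. Induction with (7) and (8) gives
$$[z_j\circ\pi]\le(1+M_0\mu^j)M^{|\pi|},\qquad [z'_j\circ\pi]\le M_0G^jM^{|\pi|}. \tag{9}$$
This proves the first claim. It also gives $[Z_j\circ\sigma]\le CG^jM^{|\sigma|}$.

**Their difference.** Let
$$n_*=\left\lfloor\frac{(\lambda/2)\log N}{\log(2^\lambda M/\sqrt\rho)}\right\rfloor,$$
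which is at least $1$ for large $N$. For $0\le n\le n_*$, put
$$V_j(n)=\mu^{(j-J)_+}\rho^{n/2}\,\mathbf 1_{\{n<n_*\}}+\rho^{n_*/2}\,\theta^{\,n-n_*}.$$
Within this range of $n$, the following hold:

1. $V_j(n+1)\le\theta V_j(n)$ and $V_j(n-1)\le2V_j(n)/\sqrt\rho$.
2. $V_j(n)\ge\rho^{n_*/2}\ge(2^\lambda M)^{n_*}N^{-\lambda/2}\ge(n^2/N)^{\lambda/2}M^n$.
3. $V_j(0)\ge1$ for $j\le J$.
4. $V_{j+1}(n)\ge\mu V_j(n)$ and $V_{j+1}(n_*)=V_j(n_*)$.

We claim that, for $F=h$,
$$u_j(n,\pi)\le G^jM^{|\pi|}V_j(n).$$
This holds at $j=0$ because $h_0=0$. Suppose it holds at $j$. Properties 1–3 and (9) give $b\le CU/\sqrt\rho$, with $C$ independent of $\rho$ and $C_1$. By property 1, every pair other than $(n_*,\mathrm{id})$ is contracting. Now (8) and property 4 give the claim at $j+1$.

In particular,
$$[h_{2J}]\le G^{2J}\big(\mu^J+(\sqrt\rho/\theta)^{n_*}\big).$$
Here $\mu^J\le N^{-\lambda/2}$. As $\rho\to0$, the ratio $\log(\theta/\sqrt\rho)/\log(2^\lambda M/\sqrt\rho)$ tends to $1$. So for a sufficiently small fixed $\rho$ and large $N$,
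$$(\sqrt\rho/\theta)^{n_*}\le N^{1/3-\lambda/2},\qquad G^{2J}\le N^{1/3}.$$
The second claim follows. ∎

### A.5 Proof of Theorem 1

Take $\lambda=2(A+3)/\xi$, and choose $\kappa$ to match the $\rho$ of Lemma 8. Put $\beta=N^{-1/2+\xi/2}$.

First consider processes $P,P'$ consisting of $m\le2(k+1)$ consecutive cycles. Lemma 8 needs a common posterior at the start of each cycle. We obtain one by adding a sign $W_l\in\{-1,1\}$ to the view after cycle $l$.

**The signs.** Let $\mathcal R_l$ consist of the token view of the first $l$ cycles and $W_1,\dots,W_l$. Let $\nu_l$ be the posterior of the assignment given $\mathcal R_l$ under $P$.

Given $\mathcal R_{l-1}$, start both processes from $\nu_{l-1}$ and run cycle $l$. Let $f=z'_{2J}/z_{2J}$ be the likelihood ratio of the cycle's view and final assignment. Obtain $g$ by clipping $f-1$ to $[-\beta/4,\beta/4]$ and subtracting the conditional mean under $P$ given $\mathcal R_{l-1}$. Then $|g|\le\beta/2$. Extend $P$ by drawing
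$$W_l=\pm1\quad\text{with probability}\quad\tfrac12(1\pm g/\beta)\in[\tfrac14,\tfrac34].$$
Given $\mathcal R_{l-1}$, the sign $W_l$ is fair. Let $\widehat P$ be the law of $\mathcal R_m$ with density $\prod_l(1+\beta W_l)$ relative to $P$.

**Condition (7) persists.** We claim that (7) holds in every cycle when its initial record is drawn from $\widehat P$. It holds in the first cycle because $\nu_0$ is uniform.

Note that $[z\circ\pi]=\mathbb E\,(z(\pi x)/z(x))^\lambda$, where $x$ is the true assignment. After a cycle run under $P$, this is at most $2M^{|\pi|}$ by Lemma 8. Conditioning on $W_l$ changes each ratio by a factor of at most $3$. The weight $1+\beta W_l$ is at most $2$. The new moment is therefore at most $4\cdot3^\lambda M^{|\pi|}$, which is (7).

**$\widehat P$ is close to $P'$.** Define a hybrid $P_l$ by drawing $\mathcal R_l$ from $\widehat P$, drawing the assignment from $\nu_l$, and running the remaining cycles under $P'$. On token views, $P_0=P'$ and $P_m=\widehat P$.

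Given $\mathcal R_{l-1}$, the view and final assignment of cycle $l$ have density $f$ under $P_{l-1}$ and $1+g$ under $P_l$, relative to $P$. Their continuations are identical. Hence
$$\mathrm{TV}(P_{l-1},P_l)\le\mathbb E\,(|f-1|-\beta/4)_+\le(4/\beta)^{\lambda-1}N^{1-\lambda/2}\le4^\lambda N^{-A-2},$$
where we used $\mathbb E|f-1|^\lambda=[h_{2J}]$. Summing over $l$ gives $\mathrm{TV}(P',\widehat P)=O(N^{-A-1})$ on token views.

**$\widehat P$ is indistinguishable from $P$.** Their log-likelihood ratio is $\sum_l\log(1+\beta W_l)$. Under either law, the terms are independent, are bounded by $2\beta$, and have mean at most $2\beta^2$ in absolute value. By Hoeffding's inequality, except with probability $N^{-A-1}$, the absolute value of the sum is
$$O\big(m\beta^2+\beta\sqrt{m\log N}\big).$$
Since $\beta\sqrt m\le\sqrt2\,\varepsilon N^{-\xi/2}$ and $\varepsilon\le1$, this is at most $\varepsilon/2$ for large $N$. So $P$ and $P'$ are $(\varepsilon/2,O(N^{-A-1}))$-indistinguishable in both directions.

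**General neighbors.** Divide the steps into blocks of length $J$. Change client 1's data first in the odd blocks and then in the even blocks. Each comparison has the form treated above, after padding with steps that carry blank messages. For the second comparison, we also put one such block at the beginning. Each uses at most $2(k+1)$ cycles.

Combining the two comparisons gives $(\varepsilon,O(N^{-A-1}))$-indistinguishability. This proves the theorem for large $N$. ∎

### A.6 Proof of Theorem 2

Put $d=\mathrm{KL}(q_1\|q_0)-\log B$ and $\ell=\lceil(1+\zeta/2)\,d^{-1}\log N\rceil$. Use only the first $\lceil(1+\zeta)\,d^{-1}N\log N\rceil$ slots.

A *chain* is an increasing sequence of $\ell$ slots, each lying in the round requested by the next. Choosing the slots from last to first shows that there are $O(B^\ell N\log N)$ chains. Test whether the product of $dq_1/dq_0$ along some chain exceeds $B^\ell N^{1+\zeta/4}$.

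If everyone sends from $q_0$, the messages are independent of the requests, and each product has mean one. By Markov's inequality, the test fires with probability $O(N^{-\zeta/4}\log N)$.

Under the other dataset, client 1 has at least $\ell$ slots with probability tending to one, and its first $\ell$ slots form a chain. By the law of large numbers, the logarithm of their product is
$$\ell\log B+(1+\zeta/2+o(1))\log N$$
in probability. So the test fires with probability tending to one. ∎

### A.7 Proof of Lemma 3

Rescale the prior to be standard Gaussian, and consider one tensor with codewords $Y_a$. On input $\phi$, DP-REC selects index $a$ with probability $w_a(\phi)\propto e^{\langle\phi,Y_a\rangle}$. For $v=\phi-\phi'$, Jensen's inequality gives
$$\left(\frac{w_a(\phi)}{w_a(\phi')}\right)^{\lambda}=\Big(\sum_{a'}w_{a'}(\phi')\,e^{\langle v,Y_{a'}-Y_a\rangle}\Big)^{-\lambda}\le\sum_{a'}w_{a'}(\phi')\,e^{\lambda\langle v,Y_a-Y_{a'}\rangle}.$$
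The required moment is thus at most $\mathbb E\,e^{\lambda\langle v,Y_a-Y_{a'}\rangle}$, where $a,a'$ are drawn independently from $w(\phi')$ given the codebook.

If $a=a'$, the exponent is zero. Given distinct $a,a'$, the codebook has a Gaussian density multiplied by the log-concave function $w_a(\phi')w_{a'}(\phi')$. The variable $\langle v,Y_a-Y_{a'}\rangle$ has mean zero by symmetry.

By the inequality of Brascamp and Lieb (1976), a probability density proportional to a standard Gaussian times a log-concave function has covariance at most the identity. This applies to every exponential tilt of our conditional law. The log-moment generating function of the variable therefore has second derivative at most $2\|v\|^2$, and the moment is at most $e^{\lambda^2\|v\|^2}$.

The moments multiply across tensors, and clipping gives $\|\phi-\phi'\|\le2\bar c$ for the whole update. ∎
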